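\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Constrained Stochastic Riccati Equations with Reflected Factors:\\ A Short Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Shao and Zhang characterized the logarithms of the stochastic Riccati solutions in cone-constrained mean--variance selection through the unique viscosity solutions of semilinear Neumann problems. Their market has Lipschitz coefficients and nondegenerate asset volatility, and is driven by a possibly degenerate diffusion reflected in a bounded $C^2$ domain. We give a short proof of their theorem under the same hypotheses. For existence, It\^o's formula shows that the upper and lower boundaries of the support of the forward--backward system are a viscosity subsolution and a viscosity supersolution. For uniqueness, an explicit small perturbation makes every bounded subsolution strict, both in the equation and on the boundary. Comparison then forces the support to be a graph, which gives continuity, the Markov representation and uniqueness together. The proof needs no stability theorem for the stochastic equations, no flow property, no BMO estimate, no change of measure and no transformed Hamiltonian.
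\end{abstract}

\section{Introduction}

Mean--variance portfolio selection in continuous time reduces to linear--quadratic control, as shown by Zhou and Li \cite{ZL}. For random coefficients and portfolios restricted to a cone, Hu and Zhou \cite{HZ} expressed the optimal strategy through two extended stochastic Riccati equations (ESREs). Their logarithms solve backward stochastic differential equations (BSDEs) of quadratic growth, the class studied by Kobylanski \cite{K}.

If the market is driven by a reflected diffusion, one expects these BSDEs to represent solutions of Neumann problems. For generators that are Lipschitz in the martingale integrand, such a representation is due to Pardoux and Zhang \cite{PZ}, with the continuity proof corrected by Pardoux and R\u{a}\c{s}canu \cite{PR}. Huang, Shao and Zhang \cite{HSZ} recently treated the Riccati case. Their main theoretical result states that the initial value of the BSDE is the unique bounded continuous viscosity solution of the Neumann problem \cite[Theorems 3--6]{HSZ}.

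Their proof, the only one we know of, has four stages. Continuity is derived from stability theorems for reflected diffusions and for quadratic BSDEs. The viscosity inequalities are derived from the flow property and a Girsanov transformation justified by BMO estimates. Next, following Kobylanski \cite{K} (see also Barles and Murat \cite{BM}), an auxiliary ODE defines a change of unknown, and the transformed Hamiltonian is shown to be strictly monotone by differentiating it almost everywhere. Comparison for the transformed problem is then proved by doubling variables with three parameters.

Our argument draws on two other lines of work. The first uses PDE comparison to obtain probabilistic conclusions. Ma, Zhang and Zheng \cite{MZZ} proved uniqueness for weak solutions of forward--backward equations by studying a \emph{nodal set} of attainable initial values, whose two ends are viscosity sub- and supersolutions; see also Wang and Zhang \cite[Section 4.3]{WZ}. The stochastic Perron method of Bayraktar and S\^irbu \cite{BS} likewise traps a value function between a supersolution and a subsolution without using the Markov property. The second line concerns strict subsolutions. For degenerate elliptic equations, Li, Nguyen and Wang \cite[Lemma 3.5]{LNW} gain a gradient-dependent margin by adding to a function a small exponential of itself. Adding a multiple of the defining function of the domain to make a Neumann condition strict is classical \cite[Section 7]{CIL}.

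We adapt these ideas to make three simplifications. First, we replace the nodal set by the closed support of all solutions at all times. This set contains the trajectories by definition, so there is no need to restart a solution or to take limits of solutions. One optional stopping argument then replaces the first two stages above. Second, a single formula, \eqref{eq:perturb}, checked by the chain rule, replaces the third stage. Finally, that formula makes both the equation and the boundary condition strict, so the last stage reduces to the textbook doubling argument with the penalty $|x-x'|^2/(2\varepsilon)$. Beyond It\^o calculus, we quote only the solvability of the forward and backward equations, which is needed to state the result, and the Crandall--Ishii lemma. These are quoted in \cite{HSZ} as well.

Section~2 recalls the Riccati equations. Section~3 states the theorem and proves it, using the perturbation and the comparison principle established in Appendices~\ref{app:strict} and~\ref{app:comparison}. Section~4 contains closing comments.

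\section{Problem Formulation}

Fix $T>0$ and an $n$-dimensional Brownian motion $W$ with augmented natural filtration $(\mathcal F_s)$. Transposition is denoted by $^*$. The abbreviations USC and LSC mean upper and lower semicontinuous.

The market has short rate $r$ and $m$ risky assets with excess returns $\widetilde\mu\in\mathbb R^m$ and volatility $\sigma\in\mathbb R^{m\times n}$. Portfolios $\pi$ take values in a closed cone $\Gamma\subset\mathbb R^m$, which contains $0$ and need not be convex. The investor minimizes the variance of terminal wealth for a prescribed mean. The ESREs attached to this problem in \cite{HZ} are
\begin{equation}\label{eq:esre}
\left\{
\begin{aligned}
\mathrm dP_\pm&=-\Big[2rP_\pm+\inf_{\pi\in\Gamma}\big(P_\pm|\sigma^*\pi|^2\pm2\langle P_\pm\widetilde\mu+\sigma\Lambda_\pm,\pi\rangle\big)\Big]\mathrm ds+\langle\Lambda_\pm,\mathrm dW\rangle,\\
P_\pm(T)&=1,
\end{aligned}
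\right.
\end{equation}
where $P_\pm$ must be bounded above and below by positive constants and $\Lambda_\pm$ must be square integrable.

\section{Reflected Factors, Quadratic BSDEs, and the Neumann Problem}

\subsection{The Factor Process}

Let $\mathcal D\subset\mathbb R^n$ be a bounded domain, and put
\[
Q:=[0,T]\times\overline{\mathcal D},\qquad Q_0:=[0,T)\times\overline{\mathcal D}.
\]
Points of $Q$ are written $x=(t,v)$. The operators $\nabla$ and $D^2$ act on $v$. The following hypotheses are those of \cite{HSZ}.

\begin{assumption}[Market]\label{ass:market}
The coefficients $r,\widetilde\mu,\sigma$ are Lipschitz functions on $Q$, evaluated along the factor process, and $\sigma\sigma^*\ge\delta I_m$ for some $\delta>0$.
\end{assumption}

\begin{assumption}[Domain]\label{ass:domain}
There is $\phi\in C_b^2(\mathbb R^n)$ with $\mathcal D=\{\phi>0\}$, $\partial\mathcal D=\{\phi=0\}$, and $|\nabla\phi|=1$ on $\partial\mathcal D$.
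\end{assumption}

\begin{assumption}[Factor coefficients]\label{ass:factor}
The maps $F:\overline{\mathcal D}\to\mathbb R^n$ and $G:\overline{\mathcal D}\to\mathbb R^{n\times n}$ are Lipschitz.
\end{assumption}

Under Assumptions~\ref{ass:domain} and~\ref{ass:factor}, each $(t,v)\in Q$ determines a unique continuous adapted pair $(V,\zeta)=(V^{t,v},\zeta^{t,v})$ on $[t,T]$ such that
\begin{equation}\label{eq:rsde}
\mathrm dV_s=F(V_s)\,\mathrm ds+G(V_s)\,\mathrm dW_s+\nabla\phi(V_s)\,\mathrm d\zeta_s,\qquad V_t=v,\quad\zeta_t=0,
\end{equation}
where $V$ stays in $\overline{\mathcal D}$, and $\zeta$ is nondecreasing and increases only when $V\in\partial\mathcal D$; see \cite{LS,S}. We write
\[
\mathcal L:=\tfrac12\operatorname{Tr}(GG^*D^2)+\langle F,\nabla\rangle.
\]

\subsection{Logarithmic Form of the ESREs}

By It\^o's formula, the substitution $(Y,Z)=(\log P_\pm,\Lambda_\pm/P_\pm)$ turns \eqref{eq:esre} into
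\begin{equation}\label{eq:bsde}
\mathrm dY_s=-\mathcal H(s,V_s^{t,v},Z_s)\,\mathrm ds+\langle Z_s,\mathrm dW_s\rangle,\quad s\in[t,T],\qquad Y_T=0,
\end{equation}
with $\mathcal H$ equal to
\[
\mathcal H_\pm(x,z):=2r(x)+\tfrac12|z|^2+\inf_{\pi\in\Gamma}\big\{|\sigma(x)^*\pi|^2\pm2\langle\widetilde\mu(x)+\sigma(x)z,\pi\rangle\big\}.
\]
We use only two properties of these generators. They appear as \cite[Proposition 1]{HSZ}, and we include a proof.

\begin{proposition}\label{prop:H}
Under Assumption~\ref{ass:market}, there are $C>0$ and a modulus of continuity $\omega$ such that $\mathcal H=\mathcal H_\pm$ satisfies, for all $x,x'\in Q$ and $z,z'\in\mathbb R^n$,
\begin{align}
|\mathcal H(x,z)|&\le C(1+|z|^2),\label{eq:H1}\\
|\mathcal H(x,z)-\mathcal H(x',z')|&\le\omega(|x-x'|)(1+|z|^2+|z'|^2)+C(1+|z|+|z'|)|z-z'|.\label{eq:H2}
\end{align}
\end{proposition}

\begin{proof}
Let $q_\pi(x,z)$ be the expression in braces. Since $q_0=0$ and $q_\pi\ge\delta|\pi|^2-c(1+|z|)|\pi|$, the infimum may be restricted to $|\pi|\le c(1+|z|)/\delta$. This gives \eqref{eq:H1}. With $N:=1+|z|+|z'|$, the infima at $(x,z)$ and $(x',z')$ may both be restricted to $|\pi|\le cN/\delta$. For such $\pi$,
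\[
|q_\pi(x,z)-q_\pi(x',z')|\le c'\big(N^2|x-x'|+N|z-z'|\big).
\]
This bound passes to the infima, and $2r+\frac12|z|^2$ satisfies a bound of the same form.
\end{proof}

\emph{From now on, Assumptions~\ref{ass:domain} and~\ref{ass:factor} are in force and $\mathcal H$ is any function satisfying \eqref{eq:H1}--\eqref{eq:H2}.}

A \emph{bounded solution} of \eqref{eq:bsde} is a pair $(Y,Z)$ with $Y$ bounded, continuous and adapted, and $Z$ progressively measurable and square integrable. At least one exists for every $(t,v)\in Q$. Indeed, by \cite[Theorem 2.3]{K}, a scalar BSDE with bounded terminal value has a bounded solution if its generator is continuous in $z$ and bounded by $C(1+|z|^2)$. For $\mathcal H_\pm$ this is the solvability of the ESREs, which \cite{HSZ} also takes from the literature. We do not assume uniqueness. Remark~\ref{rem:lip} shows that existence for Lipschitz generators would be enough.

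\subsection{The Associated Neumann Problem}

The terminal-boundary value problem corresponding to \eqref{eq:bsde} is
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_tu+\mathcal Lu+\mathcal H(t,v,G^*\nabla u)&=0&&\text{in }[0,T)\times\mathcal D,\\
\langle\nabla u,\nabla\phi\rangle&=0&&\text{on }[0,T)\times\partial\mathcal D,\\
u(T,\cdot)&=0&&\text{on }\overline{\mathcal D}.
\end{aligned}
\right.
\end{equation}
We use the same notion of solution as \cite{HSZ}. Local extrema are taken relative to $Q$.

\begin{definition}
For $\psi\in C^{1,2}(Q)$ set
\[
\mathfrak R[\psi]:=-\partial_t\psi-\mathcal L\psi-\mathcal H(\cdot,G^*\nabla\psi),\qquad
\mathfrak N[\psi]:=-\langle\nabla\psi,\nabla\phi\rangle.
\]
A USC function $u:Q\to\mathbb R$ is a \emph{subsolution on $Q_0$} if, for every such $\psi$, at every local maximum point $(t,v)\in Q_0$ of $u-\psi$,
\[
\mathfrak R[\psi]\le0\quad\text{if }v\in\mathcal D,\qquad
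\min\{\mathfrak R[\psi],\mathfrak N[\psi]\}\le0\quad\text{if }v\in\partial\mathcal D.
\]
It is a \emph{viscosity subsolution of \eqref{eq:pde}} if also $u(T,\cdot)\le0$. Supersolutions are LSC and are defined by exchanging maxima with minima and reversing the inequalities. A \emph{viscosity solution} is a continuous function that is both.
\end{definition}

The generator $\check{\mathcal H}(x,z):=-\mathcal H(x,-z)$ also satisfies \eqref{eq:H1}--\eqref{eq:H2}. A function $w$ is a supersolution for $\mathcal H$ exactly when $-w$ is a subsolution for $\check{\mathcal H}$. Likewise, $(Y,Z)$ solves \eqref{eq:bsde} for $\mathcal H$ exactly when $(-Y,-Z)$ solves it for $\check{\mathcal H}$. We refer to these facts as \emph{symmetry}.

\begin{theorem}[Viscosity characterization]\label{thm:main}
Let Assumptions~\ref{ass:domain} and~\ref{ass:factor} hold, and let $\mathcal H$ satisfy \eqref{eq:H1}--\eqref{eq:H2}. Then \eqref{eq:pde} has exactly one bounded continuous viscosity solution $u$. For each $(t,v)\in Q$, the bounded solution $(Y^{t,v},Z^{t,v})$ of \eqref{eq:bsde} is unique, and almost surely
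\begin{equation}\label{eq:markov}
Y_s^{t,v}=u(s,V_s^{t,v})\qquad\text{for all }s\in[t,T].
\end{equation}
In particular, $Y_t^{t,v}=u(t,v)$ is deterministic and continuous in $(t,v)$. Under Assumption~\ref{ass:market}, these conclusions apply to $\mathcal H_\pm$ and give $P_\pm(s)=\exp u_\pm(s,V_s)$.
\end{theorem}

The probabilistic part of the proof places every solution of the BSDE \emph{below} a subsolution and \emph{above} a supersolution.

\begin{theorem}[Envelopes of the support]\label{thm:support}
There are a bounded viscosity subsolution $\overline u$ and a bounded viscosity supersolution $\underline u$ of \eqref{eq:pde}, with $\underline u\le\overline u$, such that every bounded solution of \eqref{eq:bsde}, from every starting point $(t,v)$, satisfies almost surely
\begin{equation}\label{eq:sandwich}
\underline u(s,V_s)\le Y_s\le\overline u(s,V_s)\qquad\text{for all }s\in[t,T].
\end{equation}
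\end{theorem}

\begin{proof}
We use the usual exponential device twice. Let $\Delta$ be a bounded continuous semimartingale, $\tau\ge s$ a stopping time, and $\gamma>0$. Then
\begin{equation}\label{eq:exp}
\mathrm d\Delta_\varsigma\ge-\tfrac\gamma2|\beta_\varsigma|^2\,\mathrm d\varsigma+\langle\beta_\varsigma,\mathrm dW_\varsigma\rangle\ \text{ on }[s,\tau]
\quad\Longrightarrow\quad
e^{\gamma\Delta_s}\le\mathbb E\big[e^{\gamma\Delta_\tau}\mid\mathcal F_s\big].
\end{equation}
Here the hypothesis means that the two sides differ by a nondecreasing process. The conclusion holds because, by It\^o's formula, $e^{\gamma\Delta}$ is a bounded local submartingale on $[s,\tau]$.

\medskip\noindent\textbf{Step 1. The support.}
For any bounded solution, \eqref{eq:H1} allows us to apply \eqref{eq:exp} with $\Delta_\varsigma=\pm Y_\varsigma-C(T-\varsigma)$, $\gamma=2C$ and $\tau=T$. Hence
\begin{equation}\label{eq:bound}
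|Y_s|\le C(T-s).
\end{equation}
Take the supports of the laws of $(s,V_s,Y_s)$ over all starting points, all bounded solutions and all times $s$. Let $S\subset Q\times\mathbb R$ be the closure of their union. By \eqref{eq:bound}, $S$ is compact. Its fiber over each $x\in Q$ is nonempty, because a solution starts at $x$. Thus
\[
\overline u(x):=\max\{y:(x,y)\in S\},\qquad \underline u(x):=\min\{y:(x,y)\in S\}
\]
are bounded, and are USC and LSC respectively. Both vanish at time $T$ by \eqref{eq:bound}. A random vector lies in the support of its law almost surely. Since $S$ is closed and paths are continuous, \eqref{eq:sandwich} follows.

\medskip\noindent\textbf{Step 2. The viscosity inequalities.}
By symmetry it suffices to treat $\overline u$. Suppose that $\overline u-\psi$ has a local maximum at $x_0=(t_0,v_0)\in Q_0$ and that the subsolution inequality fails there. Adding a constant and $|x-x_0|^4$ to $\psi$, we may assume that $\psi(x_0)=\overline u(x_0)$ and that, for some $\varepsilon>0$ and $0<\rho<T-t_0$, all $x=(t,v)\in Q$ with $|x-x_0|\le\rho$ satisfy
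\begin{equation}\label{eq:local}
(\overline u-\psi)(x)\le-|x-x_0|^4,\qquad \mathfrak R[\psi](x)\ge\varepsilon,\qquad \mathfrak N[\psi](x)\ge0\ \text{ if }v\in\partial\mathcal D.
\end{equation}
When $v_0\in\mathcal D$, the last condition is empty for small $\rho$.

The point $(x_0,\psi(x_0))$ belongs to $S$, so each of its neighborhoods meets one of the supports defining $S$. Therefore, for some bounded solution and some time $s$, the event
\[
A:=\big\{|(s,V_s)-x_0|<\rho,\ \ Y_s-\psi(s,V_s)>-\rho^4\big\}\in\mathcal F_s
\]
has positive probability. For this solution put
\[
\Delta_\varsigma:=Y_\varsigma-\psi(\varsigma,V_\varsigma),\qquad
\widehat Z_\varsigma:=(G^*\nabla\psi)(\varsigma,V_\varsigma),\qquad
\beta:=Z-\widehat Z,
\]
and let $\tau:=\inf\{\varsigma\ge s:|(\varsigma,V_\varsigma)-x_0|\ge\rho\}$, so that $\tau\le t_0+\rho<T$. Omitting the argument $(\varsigma,V_\varsigma)$, It\^o's formula reads
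\[
\mathrm d\Delta=\big(\mathfrak R[\psi]+\mathcal H(\widehat Z)-\mathcal H(Z)\big)\mathrm d\varsigma+\mathfrak N[\psi]\,\mathrm d\zeta+\langle\beta,\mathrm dW\rangle.
\]
Since $\widehat Z$ is bounded, \eqref{eq:H2} and Young's inequality give a constant $\gamma>0$ with
\[
|\mathcal H(\widehat Z)-\mathcal H(Z)|\le C(1+2|\widehat Z|+|\beta|)|\beta|\le\varepsilon+\tfrac\gamma2|\beta|^2.
\]
By \eqref{eq:local}, we may apply \eqref{eq:exp} to obtain $\mathbb E[\mathbf 1_Ae^{\gamma\Delta_s}]\le\mathbb E[\mathbf 1_Ae^{\gamma\Delta_\tau}]$. On $A$, however, $|(\tau,V_\tau)-x_0|=\rho$, so \eqref{eq:sandwich} and \eqref{eq:local} give
\[
\Delta_\tau\le(\overline u-\psi)(\tau,V_\tau)\le-\rho^4<\Delta_s.
\]
This contradicts $\mathbb P(A)>0$.
\end{proof}

We turn to comparison. The obstacle is the factor $1+|z|^2+|z'|^2$ in \eqref{eq:H2}, which a constant margin in the subsolution inequality cannot absorb. Composing a subsolution with a convex function produces a second-order term proportional to $|G^*\nabla u|^2$. This is the margin we need, even when $G$ is degenerate.

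\begin{theorem}[Strict subsolutions]\label{thm:strict}
Let $u$ be a subsolution on $Q_0$ with $|u|\le M$. There is $\lambda>0$ such that, for all small $\eta>0$, the function
\begin{equation}\label{eq:perturb}
u_\eta:=u+\eta\Big(\phi+\lambda^{-1}e^{\lambda(u+M)+\lambda^2t/2}\Big)
\end{equation}
is USC and has the following property. If $\psi\in C^{1,2}(Q)$, if $u_\eta-\psi$ has a local maximum at $x=(t,v)\in Q_0$, and if either $v\in\mathcal D$ or $\mathfrak N[\psi](x)>-\eta$, then
\[
\mathfrak R[\psi](x)\le-\eta\big(1+|G(v)^*\nabla\psi(x)|^2\big).
\]
\end{theorem}

Appendix~\ref{app:strict} contains the computation. From it, Appendix~\ref{app:comparison} derives the next result.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Let $u$ be a bounded subsolution and $w$ a bounded supersolution on $Q_0$. If $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$ on $Q$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
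Theorem~\ref{thm:support} gives $\underline u\le\overline u$, and Theorem~\ref{thm:comparison} gives $\overline u\le\underline u$. The common function $u$ is both USC and LSC, so it is a bounded continuous viscosity solution. Theorem~\ref{thm:comparison} shows that there is no other. Now \eqref{eq:sandwich} becomes \eqref{eq:markov} for every bounded solution. This determines $Y$, hence its martingale part, and hence $Z$. The last assertion follows from Proposition~\ref{prop:H}.
\end{proof}

\begin{remark}\label{rem:lip}
The existence theorem quoted from \cite{K} can itself be recovered from the argument. Let $\Pi_k$ be the projection onto $\{|z|\le k\}$ and put $\mathcal H_k(x,z):=\mathcal H(x,\Pi_kz)$. This generator is bounded, is Lipschitz in $z$, and satisfies \eqref{eq:H1}--\eqref{eq:H2} with the same $C$ and $\omega$. Its BSDE has a bounded solution $(Y^k,Z^k)$ by \cite{PP}. The proof above gives $Y^k_s=u_k(s,V_s)$, where $u_k$ is a viscosity solution for $\mathcal H_k$ and $|u_k|\le C(T-t)$.

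Since $\mathcal H_k\to\mathcal H$ locally uniformly, the upper and lower relaxed limits of $u_k$ are a subsolution and a supersolution of \eqref{eq:pde} \cite[Sections 6 and 7]{CIL}. They coincide by Theorem~\ref{thm:comparison}, so $u_k$ converges uniformly. It\^o's formula for $e^{(2C+2)Y^k}$ bounds $\mathbb E\int_t^T|Z^k|^2\mathrm ds$ uniformly in $k$. It\^o's formula for $|Y^k-Y^j|^2$ then gives
\[
\mathbb E\int_t^T|Z^k-Z^j|^2\,\mathrm ds\le2C\|u_k-u_j\|_\infty\,\mathbb E\int_t^T\big(2+|Z^k|^2+|Z^j|^2\big)\mathrm ds\longrightarrow0.
\]
Thus $Z^k$ and $\Pi_kZ^k$ have a common limit in $L^2$, and \eqref{eq:H2} allows passage to the limit in the BSDE.
\end{remark}

\section{Concluding Remarks}

The characterization in \cite{HSZ} follows from two inequalities between the envelopes of one compact set. One holds by definition, and the other is the comparison principle. Continuity in the initial data, the Markov representation and uniqueness for the BSDE are consequences, so none has to be established beforehand. The portfolio structure enters only through Proposition~\ref{prop:H}.

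We have kept the setting of \cite{HSZ}: bounded solutions, zero terminal value and normal reflection. Their deep BSDE algorithm is not considered here.

\appendix

\section{Proof of the Strict Subsolution Property}\label{app:strict}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $K\ge1$ be a common upper bound for $C$, $|G^*\nabla\phi|$ and $|\mathcal L\phi|$ on $\overline{\mathcal D}$. Take $\lambda:=32K^3$ and $0<\eta\le e^{-2\lambda M-\lambda^2T/2}$.

\medskip\noindent\textbf{Step 1. The chain rule.}
Write \eqref{eq:perturb} as $u_\eta(x)=g(x,u(x))$. The function $g(x,y)$ is $C^2$ and $\partial_yg>1$. Hence $u_\eta$ is USC, and $g(x,\cdot)$ is a bijection of $\mathbb R$ whose inverse is jointly $C^2$. Normalize $\psi$ so that $\psi=u_\eta$ at the maximum point $x$, and define $\chi\in C^{1,2}(Q)$ by $\psi=g(\cdot,\chi)$. Then $u-\chi$ has a local maximum equal to $0$ at $x$. At that point put
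\[
h:=\eta e^{\lambda(u+M)+\lambda^2t/2}\in[\eta,1],\qquad z:=G^*\nabla\chi,\qquad\widehat z:=G^*\nabla\psi.
\]
There $\partial_yg=1+h$, $\partial_y^2g=\lambda h$ and $\partial_tg=\lambda h/2$, so
\begin{align}
\nabla\psi&=(1+h)\nabla\chi+\eta\nabla\phi,\label{eq:chain1}\\
\mathfrak R[\psi]&=(1+h)\mathfrak R[\chi]-\tfrac\lambda2h(1+|z|^2)+\big[(1+h)\mathcal H(x,z)-\mathcal H(x,\widehat z)-\eta\mathcal L\phi\big].\label{eq:chain2}
\end{align}
If $v\in\partial\mathcal D$, then \eqref{eq:chain1} gives $(1+h)\mathfrak N[\chi]=\mathfrak N[\psi]+\eta>0$. Thus $\mathfrak R[\chi](x)\le0$ both in the interior and in the boundary case.

\medskip\noindent\textbf{Step 2. The error term.}
By \eqref{eq:chain1} and $\eta\le h\le1$,
\[
|\widehat z-z|\le Kh(1+|z|),\qquad|\widehat z|\le2|z|+K.
\]
In particular $1+|z|+|\widehat z|\le3K(1+|z|)$ and $1+|\widehat z|^2\le8K^2(1+|z|^2)$. By \eqref{eq:H1}--\eqref{eq:H2}, the bracket in \eqref{eq:chain2} is at most
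\[
3K^3h(1+|z|)^2+Kh(1+|z|^2)+Kh\le8K^3h(1+|z|^2).
\]
Since $\lambda/2=16K^3$, we conclude that
\[
\mathfrak R[\psi](x)\le-8K^3h(1+|z|^2)\le-\eta(1+|\widehat z|^2).\qedhere
\]
\end{proof}

\section{Proof of Comparison}\label{app:comparison}

We use the Crandall--Ishii lemma \cite[Theorem 3.2 and (3.10)]{CIL} on $Q\subset\mathbb R^{1+n}$, keeping only the spatial blocks of the matrices. It reads as follows. Let $U$ be USC and $U'$ be LSC on $Q$, and let $(x,x')$ maximize $U(x)-U'(x')-|x-x'|^2/(2\varepsilon)$. Put $(a,p):=(x-x')/\varepsilon\in\mathbb R\times\mathbb R^n$. Then there are symmetric $n\times n$ matrices $X,X'$ with
\begin{equation}\label{eq:ishii}
\langle Xe,e\rangle-\langle X'e',e'\rangle\le\tfrac3\varepsilon|e-e'|^2\qquad(e,e'\in\mathbb R^n),
\end{equation}
and there are smooth $\psi_k$ and local maximum points $x_k$ of $U-\psi_k$ such that
\[
\big(x_k,U(x_k),\partial_t\psi_k(x_k),\nabla\psi_k(x_k),D^2\psi_k(x_k)\big)\longrightarrow\big(x,U(x),a,p,X\big).
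\]
The same holds for $(x',U'(x'),a,p,X')$ with local minimum points.

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Suppose that $M_*:=\max_Q(u-w)>0$. Using symmetry, define $w_\eta:=-(-w)_\eta$. Fix $\eta$ so small that Theorem~\ref{thm:strict} applies to $u$ and to $-w$, and that
\begin{equation}\label{eq:close}
0\le u_\eta-u<M_*/2,\qquad0\le w-w_\eta<M_*/2.
\end{equation}
Then $u_\eta-w_\eta<M_*$ at time $T$. Below, $c$ denotes constants independent of $\varepsilon$.

\medskip\noindent\textbf{Step 1. Doubling.}
Let $x=(t,v)$ and $x'=(t',v')$, depending on $\varepsilon$, attain
\[
M_\varepsilon:=\max_{Q\times Q}\Big\{u_\eta(x)-w_\eta(x')-\frac{|x-x'|^2}{2\varepsilon}\Big\}\ge M_*,
\]
and set $\theta:=|x-x'|^2/\varepsilon$. Since $M_\varepsilon$ is monotone in $\varepsilon$ and bounded, $\theta/4\le M_{2\varepsilon}-M_\varepsilon\to0$ as $\varepsilon\downarrow0$. Every cluster point of $(x,x')$ therefore has the form $(\bar x,\bar x)$, and $(u_\eta-w_\eta)(\bar x)\ge M_*$ by semicontinuity. Hence $x,x'\in Q_0$ for small $\varepsilon$.

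\medskip\noindent\textbf{Step 2. The boundary.}
Recall that $p=(v-v')/\varepsilon$. If $v\in\partial\mathcal D$, Taylor's formula gives $0\le\phi(v')\le\langle\nabla\phi(v),v'-v\rangle+c|v-v'|^2$. The same holds with $v$ and $v'$ exchanged. Thus, for small $\varepsilon$,
\[
\langle p,\nabla\phi(v)\rangle\le c\theta<\eta\ \text{ if }v\in\partial\mathcal D,\qquad
\langle p,\nabla\phi(v')\rangle\ge-c\theta>-\eta\ \text{ if }v'\in\partial\mathcal D.
\]
These inequalities are strict and $\mathcal D$ is open. So, for large $k$, Theorem~\ref{thm:strict} applies to the test functions supplied by the Crandall--Ishii lemma. With $z:=G(v)^*p$ and $z':=G(v')^*p$, letting $k\to\infty$ yields
\begin{equation}\label{eq:two}
\begin{aligned}
a+\langle F(v),p\rangle+\tfrac12\operatorname{Tr}\big(G(v)G(v)^*X\big)+\mathcal H(x,z)&\ge\eta(1+|z|^2),\\
a+\langle F(v'),p\rangle+\tfrac12\operatorname{Tr}\big(G(v')G(v')^*X'\big)+\mathcal H(x',z')&\le-\eta(1+|z'|^2).
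\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3. The contradiction.}
Subtract the second line of \eqref{eq:two} from the first. Since $F$ and $G$ are Lipschitz, the drift terms contribute at most $c\theta$, and $|z-z'|\le c\theta$. The trace terms also contribute at most $c\theta$, by \eqref{eq:ishii} applied to the columns of $G(v)$ and $G(v')$. Hence \eqref{eq:H2} gives
\[
\eta\big(2+|z|^2+|z'|^2\big)\le\big(\omega(|x-x'|)+c\theta\big)\big(2+|z|^2+|z'|^2\big).
\]
Thus $\eta\le\omega(|x-x'|)+c\theta$, which is false for small $\varepsilon$.
\end{proof}

\begin{remark}
The same proof covers a Hamiltonian $\mathcal H(x,y,z)$ that is nonincreasing in the unknown $y$ and satisfies \eqref{eq:H1}--\eqref{eq:H2} uniformly for $y$ in an interval containing the ranges of $u$ and $w$. Appendix~\ref{app:strict} computes at a single point, so it applies with $y$ frozen at the value of $u$ or $w$ there. In Step~1 above, $M_\varepsilon\ge M_*$ and \eqref{eq:close} imply $u(x)>w(x')$. Choose $y$ strictly between these two values. The convergence $u_\eta(x_k)\to u_\eta(x)$ implies $u(x_k)\to u(x)$, and likewise for $w$. Monotonicity therefore gives both lines of \eqref{eq:two} with $\mathcal H(\cdot,y,\cdot)$, and Step~3 is unchanged. This includes the comparison principle for the transformed equation in \cite[Theorem 6]{HSZ}, without requiring the monotonicity to be strict.
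\end{remark}

\end{document}
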